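# Moment Conditions for Consistency of Modified Partitioning Estimate and for Existence of Consistent Regression Estimates under Geometrically α-Mixing Sample

Claude

*Autonomous unpublished manuscript*

**Abstract** Distribution-free consistency theorems for the regression function assume $E|Y|<\infty$, although that function exists as soon as $E(|Y|\mid X)<\infty$ a.s. We ask what can replace this assumption, among all conditions of the form $P_X\in\mathcal K$, $Ew(P_X)<\infty$, where $P_x$ is the conditional law of $Y$. For shrinking nested partitions with cell volumes $v_n$ and truncation levels $b_n\to\infty$ satisfying $nv_n/(b_n^2\log^2n)\to\infty$, we determine the conditions under which the modified partitioning estimate is strongly consistent for all identically distributed, geometrically α-mixing samples. For models that are dominated or stable under rounding, we determine those under which any consistent estimate exists: the mean must be a continuous function of countably many suprema of bounded linear functionals, each of order $w$. We also show that no weaker moment $E\phi(|Y|)<\infty$ suffices, even for a bounded regression function, whereas some strictly weaker conditions on the conditional laws do.

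**Keywords** nonparametric regression function; modified partitioning estimate; strong consistency; conditional integrability; α-mixing.

**MR(2020) Subject Classification** 62G05; 62G08; 62G20

## 1. Introduction and some lemmas

Let $\{(X_i,Y_i),i\ge1\}$ be an α-mixing sequence in $R^d\times R^1$ whose terms all have the law of $(X,Y)$, and let $P_x$ be the law of $Y$ given $X=x$. The regression function $m(x)=\int y\,P_x(\mathrm dy)$ is defined whenever almost every $P_x$ has a first moment.

The distribution-free theory of estimating $m$ starts from the stronger assumption $E|Y|<\infty$. Under it, Stone [1] and Devroye [2] proved weak consistency of local averages, and Algoet and Györfi [3] proved strong consistency at almost every point for estimates with truncated responses. The modified partitioning estimate was treated in [4] for i.i.d. samples, in [5] for φ-mixing samples, and by Yao and Du [6] for geometrically α-mixing samples. The recent median-of-means bounds for α-mixing sequences [7] use a moment of order above one. However, the estimate in [6] averages only bounded quantities, and the conclusion there is local. It is therefore natural to ask whether $E|Y|<\infty$ is needed, either for this estimate or for any other.

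Theorem 2.1 answers the question for the modified partitioning estimate, under (A1)–(A3) below. The main result, Theorem 3.1, is a criterion for the existence of a consistent estimate. It is always sufficient, and it is necessary for models that are dominated or stable under rounding. In the dominated case it applies to every Borel functional of the conditional law. Section 4 draws explicit conclusions for the mean.

The closest positive results without moments that we know are those of Boente and Fraiman [8], who apply robust location functionals to an estimate of $P_x$. Weak continuity of the functional is a special case of our criterion. Le Cam and Schwartz [9] and Dembo and Peres [10] gave general criteria for consistent estimation and testing, which here would be conditions on the family of joint laws. Ours involves only laws of a single response. Our examples use the rare large values of Bahadur and Savage [11], who excluded inference that is uniform over all laws; with a covariate, consistency at each individual law fails as well. The negative results in [12, 13] concern the average of an unbounded loss, whereas we exclude convergence in probability.

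For each $n$, let $\mathcal A_n$ be a countable Borel partition of $R^d$. Write $A_n(x)$ for the cell containing $x$ and $v_n(x)$ for its volume. We assume throughout:

(A1) the mixing coefficients satisfy $\alpha(n)=O(\rho^n)$ for some $0<\rho<1$;

(A2) $\mathcal A_{n+1}$ refines $\mathcal A_n$, and the supremum of the diameters of the cells meeting any fixed ball tends to $0$;

(A3) $1\le b_n\to\infty$, and $nv_n(x)/(b_n^2\log^2n)\to\infty$ for every $x$.

Condition (A3) has $b_n^2$ where [6] has $b_n$, because no first moment is available to bound the variance. We use the following symbols:

(1) $F$ is the law of $X$, $Q=[0,1]^d$, and $C$ is a constant that may change at each appearance;

(2) for laws $\mu,\nu$ on $R^1$, $\nu(\psi)=\int\psi\,\mathrm d\nu$, and $\|\mu-\nu\|\le2$ is the total variation norm;

(3) with $0/0=0$,
$$\bar P_{n,x}(\psi)=\int_{A_n(x)}P_u(\psi)\frac{F(\mathrm du)}{F(A_n(x))},\qquad \hat P_{n,x}(\psi)=\frac{\sum_{i=1}^nI_{A_n(x)}(X_i)\psi(Y_i)}{\sum_{i=1}^nI_{A_n(x)}(X_i)}.$$

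Let $t_n$ be Borel functions with $|t_n(y)|\le\min(|y|,b_n)$ and $t_n(y)\to y$ for every $y$. The modified partitioning estimate is
$$\widetilde m_n(x)=\hat P_{n,x}(t_n).\tag{1.1}$$
The choice in [6] is $t_n(y)=yI(|y|\le b_n)$.

Let $\mathcal K$ be a nonempty set of laws on $R^1$, Borel for the weak topology, and let $w:\mathcal K\to[1,\infty)$ be Borel. The *model* $\mathcal M(\mathcal K,w)$ consists of all laws of $(X,Y)$ such that
$$P_x\in\mathcal K\ \text{ a.e. }[F],\qquad Ew(P_X)<\infty.\tag{1.2}$$
For example, $E|Y|<\infty$ corresponds to the set of all integrable laws with $w(\nu)=1+\nu(|y|)$.

We estimate $T(P_x)$, where $T:\mathcal K\to R^1$ is Borel. When we say that $T$ is the mean, it is understood that $\mathcal K$ consists of integrable laws. An *estimate* is a sequence $T_n(x)$ of Borel functions of $x$ and the first $n$ observations. It is *strongly consistent* on the model if, for every law in the model and every sample satisfying (A1),
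$$T_n(x)\xrightarrow{\text{a.s.}}T(P_x),\quad\text{a.e. }[F].$$

A *kernel* is a Borel map $\kappa$ from $Q$ to laws on $R^1$. Under $\Pr_\kappa$, the sample is i.i.d., $X$ is uniform on $Q$, $P_x=\kappa(x)$, and $X_0$ is an independent copy of $X$. An estimate is *weakly consistent at* $\kappa$ if $T_n(X_0)\to T(\kappa(X_0))$ in $\Pr_\kappa$-probability. It is *weakly consistent* on the model if this holds for every kernel satisfying (1.2). By Fubini's theorem, strong consistency implies weak consistency.

**Lemma 1** *If $g$ is $F$-integrable, then a.e. $[F]$,*
$$\int_{A_n(x)}g(u)\frac{F(\mathrm du)}{F(A_n(x))}\to g(x),\qquad\liminf_{n\to\infty}\frac{F(A_n(x))}{v_n(x)}>0.$$

**Proof** Both statements follow from martingale convergence; see Lemmas 1 and 2 in [6].

**Lemma 2** *Let $\xi_i$ be centered variables with strong mixing coefficients at most $\alpha(\cdot)$, $|\xi_i|\le M$ and $E\xi_i^2\le\sigma^2$. For integers $1\le l\le n$ and $t>4lM$,*
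$$\Pr\Big(\Big|\sum_{i=1}^n\xi_i\Big|>t\Big)\le4\exp\Big(-\frac{t^2}{64nl\sigma^2+\frac83tlM}\Big)+\frac{4n}l\alpha(l).$$

**Proof** This is Rio's inequality [14] in the form of Theorem 2.1 in [15], with the variance of a block of length $l$ bounded by $l^2\sigma^2$.

**Lemma 3** *Let $\Psi_n$ be a set of at most $n$ Borel functions bounded in absolute value by $b_n$. For every law of $(X,Y)$,*
$$\max_{\psi\in\Psi_n}|\hat P_{n,x}(\psi)-\bar P_{n,x}(\psi)|\xrightarrow{\text{a.s.}}0,\quad\text{a.e. }[F].$$

**Proof** Put $p_n=F(A_n(x))$. By Lemma 1 and (A3), we may fix $x$ with $np_n/(b_n^2\log^2n)\to\infty$. Each of the sequences
$$\xi_i=I_{A_n(x)}(X_i)\big(\psi(Y_i)-\bar P_{n,x}(\psi)\big)\quad(\psi\in\Psi_n),\qquad \xi_i=I_{A_n(x)}(X_i)-p_n$$
satisfies Lemma 2 with $M=2b_n$ and $\sigma^2=b_n^2p_n$. Take $t=\varepsilon np_n$ and $l=\lceil C\log n\rceil$, with $C$ so large that $\alpha(l)=O(n^{-4})$. Each deviation probability is then $O(n^{-3})$, uniformly in $\psi$. By the Borel–Cantelli lemma, the largest of these sums in absolute value is $o(np_n)$ a.s. The last sum shows that the denominator of $\hat P_{n,x}$ is asymptotic to $np_n$, and the others give the assertion. □

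We call $\mathcal K$ *dominated* if all its members have densities with respect to one σ-finite measure $\lambda$. It is then a subset of the separable space $L^1(\lambda)$.

**Lemma 4** *Let $\mathcal K$ be dominated, and let $c:\mathcal K\to[0,\infty)$ be any function. For $\mu\in\mathcal K$, put*
$$\bar c(\mu)=\sup\{\mu(\psi):\ \psi\text{ bounded Borel},\ \nu(\psi)\le c(\nu)\text{ for all }\nu\in\mathcal K\}.$$

*(i) $0\le\bar c\le c$, and the supremum can be restricted to a countable set of functions not depending on $\mu$.*

*(ii) If $\bar c(\mu)<\varepsilon$, then $\mu$ is a norm limit of finite mixtures $\sum p_j\nu_j$ with $\nu_j\in\mathcal K$ and $\sum p_jc(\nu_j)\le\varepsilon$.*

**Proof** (i) The inequalities are clear. For rational $t$, the set $\{\bar c>t\}$ is the union of the norm-open sets $\{\mu\in\mathcal K:\mu(\psi)>t\}$. By separability, countably many of these have the same union.

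(ii) Let $D$ be the closed convex hull of $\{(\nu,t):\nu\in\mathcal K,\ t\ge c(\nu)\}$ in $L^1(\lambda)\times R^1$, and take $\bar c(\mu)<\varepsilon'<\varepsilon$. It suffices to prove $(\mu,\varepsilon')\in D$. Otherwise the Hahn–Banach theorem gives a bounded $\psi$ and $\beta\ge0$ with
$$\nu(\psi)\le\beta c(\nu)\quad(\nu\in\mathcal K),\qquad\mu(\psi)>\beta\varepsilon',$$
where the separating constant has been absorbed into $\psi$. Since $c\ge0$, we may increase $\beta$ slightly and assume $\beta>0$. The function $\psi/\beta$ then shows $\bar c(\mu)>\varepsilon'$, a contradiction. □

The next lemma gives all our lower bounds for arbitrary estimates. Imitating noise by a rapidly varying function of $X$ is an idea from slow-rate constructions such as [16]. Forcing an estimate to oscillate is familiar from [10, 17].

**Lemma 5** *Let $\emptyset\ne W\subset\mathcal K_0\subset\mathcal K$. Suppose*

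*(i) $w$ is bounded on $W$, and $W$ has a complete metric $\Delta(\mu,\nu)\ge\|\mu-\nu\|$, with open balls $B(\nu,\varepsilon)\subset W$;*

*(ii) there is $\delta>0$ such that, for every $\nu\in W$ and $\varepsilon>0$, some $\mu\in\mathcal K$ with $|T(\mu)-T(\nu)|>\delta$ is a norm limit of finite mixtures $\sum p_j\nu_j$ with $\nu_j\in\mathcal K_0$ and*
$$\sum_{j:\ \nu_j\notin B(\nu,\varepsilon)}p_jw(\nu_j)\le\varepsilon.\tag{1.3}$$

*Let $T_n$ be weakly consistent at every kernel taking finitely many values in $\mathcal K$. Then there is a kernel $\kappa$ with values in $\mathcal K_0$ and $\int_Qw(\kappa(x))\mathrm dx<\infty$ under which $T_n(X_0)$ does not converge in probability.*

**Proof** We use two facts about a fixed event $H$ determined by $X_0$ and the first $n$ observations. First, for any kernels $\kappa,\kappa'$,
$$|{\Pr}_\kappa(H)-{\Pr}_{\kappa'}(H)|\le n\int_Q\|\kappa(x)-\kappa'(x)\|\mathrm dx.\tag{1.4}$$

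Second, suppose that $\kappa$ equals the finite mixture $\sum_jp_{hj}\nu_{hj}$ on $D_h$, where $\{D_h\}$ is a finite Borel partition of $Q$. For each $h$, divide $[0,1)$ into intervals $J_{hj}$ of lengths $p_{hj}$. Let $D_{hj}^L$ be the set of $x\in D_h$ for which the fractional part of $L$ times the first coordinate lies in $J_{hj}$. Put $\kappa^L=\nu_{hj}$ on $D_{hj}^L$. Then
$${\Pr}_{\kappa^L}(H)\to{\Pr}_\kappa(H),\quad L\to\infty.\tag{1.5}$$
Indeed, $I_{D_{hj}^L}\to p_{hj}I_{D_h}$ in the weak-star topology of $L^\infty(Q)$. The $n$-fold tensor products converge likewise in $L^\infty(Q^n)$, as one sees by testing on product sets. Finally, $\Pr_{\kappa^L}(H)$ is a finite sum of integrals of these products against bounded functions that do not depend on $L$.

We now construct finite-valued kernels $\kappa_k$ into $\mathcal K_0$, Borel sets $Q=G_0\supset G_1\supset\cdots$ with $\kappa_k(G_k)\subset W$, and integers $0=n_0'<n_1<n_1'<n_2<\cdots$. With
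$$\varepsilon_k=\frac{2^{-k}}{100n_k},\qquad H_k=\{|T_{n_k}(X_0)-T_{n_k'}(X_0)|>\delta/2\},$$
they will satisfy
$$\kappa_k=\kappa_{k-1}\text{ off }G_{k-1},\qquad\Delta(\kappa_k,\kappa_{k-1})<\varepsilon_k\text{ on }G_k,\tag{1.6}$$
$$\int_{G_{k-1}\setminus G_k}w(\kappa_k(x))\mathrm dx\le2\varepsilon_k,\qquad{\Pr}_{\kappa_k}(H_k)>\tfrac12.\tag{1.7}$$

Let $\kappa_0$ be a constant in $W$, and suppose that stage $k-1$ is complete. Since $w\ge1$, (1.7) shows that $G_{k-1}$ has measure at least $0.98$. Choose $n_k>n_{k-1}'$ so that the event
$$|T_{n_k}(X_0)-T(\kappa_{k-1}(X_0))|>\delta/4\tag{1.8}$$
has probability below $0.1$ under $\kappa_{k-1}$.

On $G_{k-1}$, replace each value $\nu$ of $\kappa_{k-1}$ by the law $\mu$ given by (ii) with $\varepsilon=\varepsilon_k$, and call the new kernel $\kappa'$. By (1.3), $\|\mu-\nu\|\le3\varepsilon_k$. So by (1.4), the event (1.8) has probability below $0.13$ under $\kappa'$. Choose $n_k'>n_k$ with
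$${\Pr}_{\kappa'}\big(|T_{n_k'}(X_0)-T(\kappa'(X_0))|>\delta/4\big)<0.1.$$
The two targets differ by more than $\delta$ on $G_{k-1}$. Hence $\Pr_{\kappa'}(H_k)>0.75$.

Next replace each $\mu$ by a sufficiently close mixture satisfying (1.3), and split the mixtures as in (1.5), using the level sets of $\kappa_{k-1}$ in $G_{k-1}$. Call the result $\kappa_k$, and put
$$G_k=\{x\in G_{k-1}:\kappa_k(x)\in B(\kappa_{k-1}(x),\varepsilon_k)\}.$$
Then (1.6) holds, and for large $L$, (1.7) follows from (1.3)–(1.5). This completes the induction.

By (1.6), the sequence $\kappa_k(x)$ is eventually constant off $\bigcap G_k$, and converges in $W$ on $\bigcap G_k$. Its limit $\kappa$ is a kernel into $\mathcal K_0$, and
$$\int_Qw(\kappa(x))\mathrm dx\le\sup_Ww+2\sum_k\varepsilon_k<\infty.$$
Also $\int_Q\|\kappa_j-\kappa_{j-1}\|\mathrm dx\le5\varepsilon_j$. Thus (1.4) gives, for every $k$,
$${\Pr}_\kappa(H_k)\ge\tfrac12-5n_k'\sum_{j>k}\varepsilon_j\ge0.45.$$
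So $T_n(X_0)$ is not Cauchy in probability. □

## 2. Strong consistency of modified partitioning estimate

**Theorem 2.1** *Assume (A1)–(A3), and let $T$ be the mean. The following are equivalent:*

*(i) the estimate (1.1) is strongly consistent on $\mathcal M(\mathcal K,w)$;*

*(ii) it is weakly consistent on $\mathcal M(\mathcal K,w)$;*

*(iii) there is a constant $C$ such that*
$$\sup_n|\nu(t_n)|\le Cw(\nu),\quad\nu\in\mathcal K.\tag{2.1}$$

**Proof** We know that (i) implies (ii). Assume (iii). We use the dominated convergence argument of [18]. The functions $m$ and $g_N(u)=\sup_{n\ge N}|P_u(t_n)-m(u)|$ are integrable by (2.1), and $g_N\downarrow0$ a.e. By Lemma 1, for every $N$,
$$\limsup_{n\to\infty}|\bar P_{n,x}(t_n)-m(x)|\le g_N(x),\quad\text{a.e. }[F].$$
Letting $N\to\infty$ and applying Lemma 3 gives (i).

Now suppose that (iii) fails. Fix $\nu_0\in\mathcal K$ and $n_0=1$. Given $\nu_i,n_i$ for $i<j$, put
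$$\beta_j=\max_{n\le n_{j-1}}b_n,\qquad\eta_j=2^{-j-1}/\beta_j,\qquad M_j=\max_{i<j}\nu_i(|y|).$$
Choose $\nu_j\in\mathcal K$ and $n_j$ with
$$|\nu_j(t_{n_j})|\ge2(M_j+j)w(\nu_j)/\eta_j.\tag{2.2}$$
The right side exceeds $\beta_j$, so $n_j>n_{j-1}$.

Let $F$ be uniform on $Q$, and put $p_j=\eta_j/w(\nu_j)$. Choose successively disjoint Borel sets $B_j\subset Q$ such that
$$F(A\cap B_j)=p_jF\Big(A\setminus\bigcup_{i<j}B_i\Big),\quad A\in\mathcal A_{n_j}.$$
Set $P_x=\nu_j$ on $B_j$, and $P_x=\nu_0$ on $G=Q\setminus\bigcup B_j$. Then $F(G)\ge1/2$ and $Ew(P_X)\le w(\nu_0)+\sum\eta_j<\infty$.

For almost every $x\in G$ and all large $j$, Lemma 1 shows that $G$ carries at least half the mass of $A_{n_j}(x)$. By (2.2), the contribution of $B_j$ to $\bar P_{n_j,x}(t_{n_j})$ then has absolute value at least $M_j+j$. The sets $G$ and $B_i$, $i<j$, together contribute at most $M_j$ in absolute value. Since the partitions are nested, the sets $B_i$, $i>j$, contribute at most $b_{n_j}\sum_{i>j}p_i\le1$.

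Thus $|\bar P_{n_j,x}(t_{n_j})|\ge j-1$. By Lemma 3, $|\widetilde m_{n_j}(x)|\to\infty$ a.s. for almost every $x\in G$, and (ii) fails. □

**Example** Once $E|Y|$ may be infinite, the form of the truncation matters. Let $\mathcal K$ consist of the integrable laws symmetric about their mean, and let $w=1+|T|$. The model requires $E|m(X)|<\infty$ and leaves the scale of the noise unrestricted.

The function $t_n(y)=\max(-b_n,\min(y,b_n))$ is odd and 1-Lipschitz. So $|\nu(t_n)|\le|T(\nu)|$, and the estimate is strongly consistent. For $t_n(y)=yI(|y|\le b_n)$, the law with equal masses at $1\pm b_n$ has $w=2$ and $\nu(t_n)=(1-b_n)/2$. So the estimate of [6] is not weakly consistent on this model, for any choice satisfying (A2) and (A3).

## 3. Existence of consistent estimate

An *envelope* for the model is a functional of the form
$$S(\nu)=\sup_{k\ge1}\nu(\psi_k),\quad\text{with }S\le Cw\text{ on }\mathcal K,\tag{3.1}$$
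where each $\psi_k$ is a bounded Borel function. No common bound on the $\psi_k$ is required, and $C$ may depend on $S$. The criterion is the following.

**Condition (C)** There are envelopes $S_1,S_2,\ldots$ such that, for $\nu,\nu_1,\nu_2,\ldots\in\mathcal K$,
$$S_i(\nu_k)\to S_i(\nu)\text{ for every }i\quad\Longrightarrow\quad T(\nu_k)\to T(\nu).$$

In the model $E|Y|<\infty$, the mean is discontinuous even in total variation. Nevertheless (C) holds, because the mean is the difference of the envelopes $\nu(y^+)$ and $\nu(y^-)$.

Put $r_j(y)=2^{-j}\lfloor2^jy\rfloor$, and let $r_j\nu$ be the image of $\nu$ under $r_j$. The model is *stable under rounding* if, for each $j\ge1$, we have $r_j\nu\in\mathcal K$ and $w(r_j\nu)\le C_jw(\nu)$ for all $\nu\in\mathcal K$.

**Theorem 3.1** *Assume (A1)–(A3). Suppose either that $\mathcal K$ is dominated, or that $T$ is the mean and the model is stable under rounding. The following are equivalent:*

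*(i) some estimate is strongly consistent on $\mathcal M(\mathcal K,w)$;*

*(ii) some estimate is weakly consistent on $\mathcal M(\mathcal K,w)$;*

*(iii) Condition (C) holds.*

*The implication from (iii) to (i) needs neither domination nor stability under rounding.*

**Proof** We know that (i) implies (ii).

*Step 1: (iii) implies (i).* Write $S_i(\nu)=\sup_k\nu(\psi_{ik})$. Let $K_n$ be the largest integer $0\le K\le\sqrt n$ such that $|\psi_{ik}|\le b_n$ for all $i,k\le K$. Then $K_n\to\infty$. Put
$$\hat S_{in}(x)=\max_{k\le K_n}\hat P_{n,x}(\psi_{ik})\quad(i\le K_n),\qquad\hat S_{in}(x)=0\quad(i>K_n).$$
For fixed $i,k_0$ and large $n$,
$$\bar P_{n,x}(\psi_{ik_0})\le\max_{k\le K_n}\bar P_{n,x}(\psi_{ik})\le\int_{A_n(x)}S_i(P_u)\frac{F(\mathrm du)}{F(A_n(x))}.$$
The function $S_i(P_u)$ is bounded below and is at most $Cw(P_u)$, so it is integrable. Apply Lemma 1 to both outer terms, take the supremum over $k_0$, and use Lemma 3. This gives
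$$\hat S_{in}(x)\xrightarrow{\text{a.s.}}S_i(P_x)\text{ for all }i,\quad\text{a.e. }[F].\tag{3.2}$$

Write $\mathbf S=(S_i)_{i\ge1}$, and fix a metric for the product topology of $R^{\mathbb N}$. Choose $\mu_1,\mu_2,\ldots\in\mathcal K$ whose images are dense in $\mathbf S(\mathcal K)$. Let $J_n(x)$ be the first $j\le n$ minimizing the distance from $\mathbf S(\mu_j)$ to $(\hat S_{in}(x))_{i\ge1}$, and define
$$T_n(x)=T(\mu_{J_n(x)}).\tag{3.3}$$
By (3.2) and density, $\mathbf S(\mu_{J_n(x)})\to\mathbf S(P_x)$ a.s., a.e. $[F]$. Condition (C) now gives (i).

*Step 2: (ii) implies (iii) when $\mathcal K$ is dominated.* For $U\subset\mathcal K$, let $S_U$ be the function $\bar c$ of Lemma 4 with $c=wI_{\mathcal K\setminus U}$. It is an envelope and vanishes on $U$. Call $U$ *$\delta$-small* if, for some $\varepsilon>0$, the oscillation of $T$ on $\{\mu\in\mathcal K:S_U(\mu)<\varepsilon\}$ is at most $\delta$.

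We claim that, for every $\delta>0$, countably many $\delta$-small sets cover $\mathcal K$. It suffices to cover $Z=\{\nu\in\mathcal K:w(\nu)\le N\}$ for each integer $N$. This set is Borel in $L^1(\lambda)$, so it has a Polish topology finer than the norm topology ([19], Theorem 13.1). Take a complete metric for that topology and add the norm distance to it. This gives a complete separable metric $\Delta$ on $Z$ that dominates the norm.

We remove the part that can be covered, as in the covering theorem of [20]. Let $O$ be the union of all $\Delta$-open subsets of $Z$ that have a countable cover by $\delta$-small sets. By separability, $O$ itself has such a cover.

Suppose that the closed set $W=Z\setminus O$ is nonempty. Take $\nu\in W$ and $\varepsilon>0$, and let $V$ be the open ball in $Z$ with center $\nu$ and radius $\varepsilon$. The set $U=V\cap W$ is not $\delta$-small, since otherwise $V\subset U\cup O$ would give $\nu\in O$. Hence there is $\mu\in\mathcal K$ with
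$$S_U(\mu)<\varepsilon,\qquad|T(\mu)-T(\nu)|>\delta/2.$$
By Lemma 4(ii), $\mu$ is a norm limit of mixtures satisfying (1.3). So Lemma 5 applies with $\mathcal K_0=\mathcal K$ and $\delta/2$ in place of $\delta$. It contradicts (ii), and the claim follows.

Take such a cover for each $\delta=1/j$, and collect all the corresponding envelopes $S_U$. Suppose $S_U(\nu_k)\to S_U(\nu)$ for each of them. Given $j$, choose a member $U$ of the $j$th cover that contains $\nu$. Then $S_U(\nu_k)\to0$, so $|T(\nu_k)-T(\nu)|\le1/j$ for large $k$. This proves (C).

*Step 3: (ii) implies (iii) for the mean under stability.* The members of $\mathcal K$ carried by $2^{-j}\mathbb Z$ form a dominated submodel, on which (ii) still holds. Step 2 gives envelopes $S_{ji}$, $i\ge1$, for this submodel. The functionals $\nu\mapsto S_{ji}(r_j\nu)$ are envelopes for the original model. If all of them converge along $\nu_k$ to their values at $\nu$, then $T(r_j\nu_k)\to T(r_j\nu)$ for each $j$. Since $|T(r_j\mu)-T(\mu)|\le2^{-j}$ for all $\mu\in\mathcal K$, we obtain $T(\nu_k)\to T(\nu)$. □

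**Remark** For the mean, the estimate in (i) can be taken to be that of [6] with a truncation level depending on $x$ and the data. Choose the first integer $1\le b\le b_n$ for which $\hat P_{n,x}(yI(|y|\le b))$ is closest to (3.3). By Lemmas 1 and 3, applied to each fixed $b$, the minimal distance tends to $0$ a.s., a.e. $[F]$.

We do not know whether (C) is necessary for models that are neither dominated nor stable under rounding.

## 4. Moment conditions for regression function

In this section $T$ is the mean. Call $\mathcal K$ *full* if it is convex and contains the law $f\nu/\nu(f)$ whenever $\nu\in\mathcal K$, $0\le f\le1$ is Borel and $\nu(f)>0$. Examples are all integrable laws, all laws with finite variance, and all integrable laws with a Lebesgue density. For such models, (C) reduces to one inequality.

**Theorem 4.1** *Let $\mathcal K$ be full. Then (C) holds if and only if there are bounded Borel functions $\psi_k$ and a constant $C$ such that*
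$$\Big|\int y\,\nu(\mathrm dy)\Big|\le\sup_k\nu(\psi_k)\le Cw(\nu),\quad\nu\in\mathcal K.\tag{4.1}$$
*Consequently (4.1) is sufficient for a strongly consistent estimate to exist. If the model is dominated or stable under rounding, (4.1) is necessary for a weakly consistent one.*

**Proof** Assume (C), and fix $\nu_0\in\mathcal K$. There are $I$ and $\eta>0$ such that, for $\mu\in\mathcal K$,
$$\max_{i\le I}|S_i(\mu)-S_i(\nu_0)|\le\eta\quad\Longrightarrow\quad|T(\mu)-T(\nu_0)|\le1.\tag{4.2}$$
The functional $S=\max(1,S_1,\ldots,S_I)$ is an envelope. Among the functions defining $S_i$, choose $\chi_i$ with $\nu_0(\chi_i)>S_i(\nu_0)-\eta/2$.

For $\nu\in\mathcal K$ and $0<c<1$, put $t=c/S(\nu)$ and $\mu=(1-t)\nu_0+t\nu\in\mathcal K$. Using $\chi_i$ for the lower bound and convexity for the upper bound, we get
$$-\eta/2-2c\sup|\chi_i|\le S_i(\mu)-S_i(\nu_0)\le c|S_i(\nu_0)|+c.$$
For a small $c$ independent of $\nu$, (4.2) gives $t|T(\nu)-T(\nu_0)|\le1$. Hence $|T|\le(|T(\nu_0)|+1/c)S$, which is (4.1).

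Conversely, assume (4.1), and let $\Psi$ be the convex hull of the $\psi_k$. For integers $b\ge1$, put
$$h_b(y)=|y|I(|y|>b),\qquad L_b(\nu)=\nu(yI(|y|\le b)),\qquad R_b(\nu)=\sup_{\psi\in\Psi}\nu(\min(h_b,\psi+b)).$$
The functions in this supremum are bounded, rational convex combinations suffice, and $R_b\le(C+b)w$. Thus $L_b$ and $R_b$ are envelopes. We claim that
$$|T(\nu)-L_b(\nu)|\le R_b(\nu)\le\nu(h_b),\quad\nu\in\mathcal K.\tag{4.3}$$

The second inequality is clear. For the first, write
$$\nu(\min(h_b,\psi+b))=\min_{0\le f\le1}\nu\big((1-f)h_b+f(\psi+b)\big).$$
The set of such $f$ is convex and weak-star compact in $L^\infty(\nu)$. The expression being minimized is affine and continuous in each variable, with the supremum norm on $\Psi$. By the minimax theorem [21], some $f$ satisfies
$$R_b(\nu)=\nu((1-f)h_b)+b\nu(f)+\sup_{\psi\in\Psi}\nu(f\psi).$$
The last term is at least $|\nu(fy)|$. This is trivial if $\nu(f)=0$, and otherwise follows from (4.1) applied to $f\nu/\nu(f)$. Since
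$$T(\nu)-L_b(\nu)=\nu\big((1-f)yI(|y|>b)\big)-\nu\big(fyI(|y|\le b)\big)+\nu(fy),$$
we obtain (4.3).

If all $L_b$ and $R_b$ converge along $\nu_k$ to their values at $\nu$, then (4.3) gives
$$\limsup_k|T(\nu_k)-T(\nu)|\le2R_b(\nu)\le2\nu(h_b).$$
Letting $b\to\infty$ proves (C). □

For example, let $c_k(y)=\max(-k,\min(y,k))$ and use the functions $\pm c_k$ in (4.1). Then one estimate is strongly consistent for all conditionally integrable responses with
$$E\sup_k|E(c_k(Y)\mid X)|<\infty.$$
This condition is strictly weaker than $E|Y|<\infty$, as is shown by $Y=\pm\sigma(X)$ with an independent fair sign and $E\sigma(X)=\infty$. The next theorem shows that a weaker moment of $|Y|$ itself never suffices.

**Theorem 4.2** *Let $\phi:[0,\infty)\to[0,\infty)$ be Borel, with $\liminf_{y\to\infty}\phi(y)/y=0$. Consider i.i.d. samples with $X$ uniform on $Q$.*

*(i) Suppose that an estimate is weakly consistent whenever $Y$ is bounded and $0\le m\le1$. Then it fails to converge in probability for some law with $m\equiv0$ and $E\phi(|Y|)<\infty$, in which each $P_x$ is carried by at most two points.*

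*(ii) Let $\xi$ have any given law with mean zero, for instance a normal law or the mass at $0$. Suppose that an estimate is weakly consistent whenever $E|Y|<\infty$. Then it fails to converge in probability for some $Y=f(X)+\xi$, with $\xi$ independent of $X$, $f$ finite and Borel, and $E\phi(|f(X)|)<\infty$.*

**Proof** Let $a,z>1$ run through a sequence tending to infinity along which $\phi(y)/y\to0$. Write $\delta_y$ for the unit mass at $y$. In both cases we apply Lemma 5 with a one-point set $W$ and $\delta=1/2$.

(i) Let $\mathcal K$ consist of the laws on at most two points with mean in $[0,1]$, and $\mathcal K_0$ of those with mean $0$. Take $W=\{\delta_0\}$ and $w(\nu)=1+\nu(\phi(|y|))$. Put
$$\mu=(1-a^{-1})\delta_0+a^{-1}\delta_a,\qquad\nu_{a,z}=\frac{z\delta_a+a\delta_{-z}}{a+z}\in\mathcal K_0.$$
Then $T(\mu)=1$. As $z\to\infty$, the mixture $(1-a^{-1})\delta_0+a^{-1}\nu_{a,z}$ tends to $\mu$ in norm, and
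$$a^{-1}w(\nu_{a,z})\to(1+\phi(a))/a.$$
This limit can be made arbitrarily small, which gives (1.3).

(ii) Let $\pi_y$ be the law of $y+\xi$. Take all integrable laws for $\mathcal K$, and put $\mathcal K_0=\{\pi_y:y\in R^1\}$, $W=\{\pi_0\}$ and $w=1+\phi(|T|)$. The mixture $(1-a^{-1})\pi_0+a^{-1}\pi_a$ has mean $1$, and the sum in (1.3) equals $(1+\phi(a))/a$. □

Finally, we leave $m$ completely arbitrary and restrict only the noise. Call a set $\mathcal N$ of laws with mean zero *hereditary* if, whenever it contains the law of $\xi$, it contains the law of every conditional expectation of $\xi$. By Jensen's inequality, every class defined by upper bounds on convex moments is hereditary.

**Theorem 4.3** *Let $\mathcal N$ be nonempty, Borel and hereditary. Consider the model in which $m$ is any finite Borel function and the law of $Y-m(x)$ given $X=x$ belongs to $\mathcal N$ a.e. $[F]$. If $\mathcal N$ is uniformly integrable, a strongly consistent estimate exists. Otherwise no estimate is weakly consistent.*

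**Proof** Here $w=1$, and $\mathcal K$ consists of the translates of members of $\mathcal N$.

Suppose that $\mathcal N$ is uniformly integrable, and let $\nu_k\to\nu$ weakly in $\mathcal K$. Both the $\nu_k$ and their centered versions are tight, so the means $T(\nu_k)$ are bounded. Hence the $\nu_k$ are uniformly integrable, and $T(\nu_k)\to T(\nu)$. Thus (C) holds with $S_i(\nu)=\nu(\psi_i)$, where $\{\psi_i\}$ is a sequence of bounded continuous functions determining weak convergence. Theorem 3.1 gives the estimate.

Suppose that $\mathcal N$ is not uniformly integrable, and realize its members on a nonatomic probability space. There is $\delta>0$ such that, for every $0<\varepsilon<1$, some $\xi$ with law in $\mathcal N$ and some event $B$ satisfy
$$0<p=\Pr(B)\le\varepsilon,\qquad|E\xi I_B|>\delta.$$
The law of $E(\xi\mid I_B)$ belongs to $\mathcal N$. Translating it so that its value off $B$ is zero gives
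$$\mu=(1-p)\delta_0+p\delta_a\in\mathcal K,\qquad|T(\mu)|=\frac{|E\xi I_B|}{1-p}>\delta,$$
for some real $a$. All unit masses belong to $\mathcal K$, since $\delta_0\in\mathcal N$. Lemma 5, with $W=\{\delta_0\}$ and the unit masses as $\mathcal K_0$, excludes a weakly consistent estimate. □

In particular, for arbitrary $m$, the bound $E(|Y-m(X)|^r\mid X)\le1$ permits consistent estimation when $r>1$, and does not when $r=1$. The model with standard normal noise and arbitrary $m$ has a strongly consistent estimate, and so does the model $E|Y|<\infty$. By Theorem 4.2(ii), no single estimate is even weakly consistent on both.
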